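\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\hE{\hat{\mathbb{E}}_t}
\def\ipm{\textnormal{IPM}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\def\hp{\hat{p}}
\def\hR{\hat{R}}
\def\hV{\hat{V}}
\def\tw{\tilde{w}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE An Elementary Proof of the Generalization Bound for Re-weighted Estimation of Potential Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model of a patient's response to a treatment is fitted to those who received it, but is used for everyone. Johansson, Shalit, Kallus and Sontag bound the population risk of such a model by its re-weighted empirical risk and a distance between the treatment groups. We give a short proof of their bound that needs only Sauer's lemma and McDiarmid's inequality. It is uniform over hypotheses, allows unbounded weights computed from the observed contexts, and does not assume overlap. We also show that the original statement needs a correction: it is false if its noise term is the unweighted variance and its constants are independent of the weights. We prove it with either of these two restrictions lifted. When the variance is re-weighted, the rate improves from $n^{-3/8}$ to $n^{-1/2}$, up to logarithmic factors.
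\end{abstract}

\section{Introduction}

In an observational study, the patients who receive a medication may differ systematically from those who do not. A predictor of the outcome under medication can therefore fit its training data well and still serve the population badly. Sample weights make the two groups more alike, at the price of added variance. The main theorem of \citet{jsks}, hereafter JSKS, quantifies this trade-off in finite samples.

The original proof compares the treatment groups at the population level and then passes to the sample with two imported results: a relative deviation bound for unbounded losses \citep{cmm} and a convergence bound for integral probability metrics \citep{sriperumbudur}. Most of the difficulty lies in the first. Its proof symmetrizes a ratio process using a lower bound on binomial tails, applies the result to the level sets of the loss, and integrates over levels \citep[see][]{cgm}.

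In this work, we compare the groups at the sample level instead. The weights then play no part in the randomness of the contexts. Once the contexts are fixed, the weights are constants, the hypotheses fall into finitely many boxes, and a Chernoff bound for each box finishes the proof. Neither imported result is needed.

We cannot prove the most literal reading of the original statement, because it is false (Proposition~\ref{prop:counter}). We prove one inequality, Theorem~\ref{thm:main}, from which the statement follows under either of two minimal corrections (Corollary~\ref{col:jsks}). The first keeps the inequality as printed and lets one constant depend on the weights and the outcome range. The second keeps the constants free of both and averages the noise variance over the re-weighted population. The second changes nothing for homoscedastic noise or exact importance weights.

\subsection*{Notation and terminology}
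We write $\E_q$ for integration against a finite measure $q$, which need not have mass one. A class of functions $\cL$ defines the \emph{integral probability metric}
\[
\ipm_\cL(q,q') := \sup_{\ell\in\cL}\big|\E_q[\ell]-\E_{q'}[\ell]\big|~.
\]
Logarithms are natural and $0<\delta\le 1/2$. Numbered results of JSKS refer to the arXiv version.

\section{Potential outcomes and re-weighted risk}
\label{sec:background}

Each unit has a context $X\in\cX$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[-\omega,\omega]$, of which we see $Y=Y(T)$. The data $(x_i,t_i,y_i)_{i=1}^n$ are i.i.d. For $s\in\{0,1\}$, let $\pi_s=\Pr(T=s)$ and let $p_s$ be the law of $X$ given $T=s$, so that the law of $X$ is $p=\pi_0p_0+\pi_1p_1$. Group $s$ has $n_s\ge1$ samples, whose contexts have empirical measure $\hp_s$. We condition on $t_1,\dots,t_n$ throughout.

Fix a treatment $t$. Put $m=n_t$, number the units in group $t$ as $1,\dots,m$, and write $\hE$ for the average over them. Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $Y(t)$ given $X=x$. A hypothesis $f:\cX\to[-\omega,\omega]$ has pointwise loss and marginal risk
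\[
\ell_f(x):=\E[(f(x)-Y(t))^2\mid X=x]=(f(x)-\mu(x))^2+\sigma^2(x)~,\qquad R(f):=\E_p[\ell_f]~.
\]
Given weights $w\ge0$, let $\hp_t^w$ put mass $w(x_i)/m$ on $x_i$ for $i\le m$, let $\tw=\pi_t+\pi_{1-t}w$, and define
\[
\hR(f):=\hE[\tw\,(f-y)^2]~,\qquad \hV_f:=\sqrt{\hE[\tw^2\ell_f^2]}~,\qquad W:=\sqrt{\hE[\tw^2]}~.
\]

\subsection{Assumptions}

\begin{assumption}[Ignorability]\label{asmp:ign}
Given $X$, the treatment is independent of $(Y(0),Y(1))$.
\end{assumption}

\begin{assumption}[Function classes]\label{asmp:class}
The hypothesis class $\cH$ has pseudo-dimension $d<\infty$. The class $\cL$ is contained in the unit ball of the reproducing kernel Hilbert space (RKHS) of a measurable kernel $k$ with $k(x,x)\le\kappa$, where $0<\kappa<\infty$.
\end{assumption}

The pseudo-dimension is the VC dimension of the sets $\{(x,r):f(x)>r\}$, $f\in\cH$. We fix $B>0$ and call $f\in\cH$ \emph{admissible} if $\ell_f/B\in\cL$. These are the conditions of JSKS, who place the bounds on $k$ and $\cL$ in their Lemma~5.\footnote{Their Theorem~1 uses the pseudo-dimension of $\cH$, as we do. Their Lemma~4 uses that of $\{\ell_f\}$, which cannot support a uniform bound. If outcomes are fair signs, every $\pm1$-valued $f$ has $\ell_f\equiv2$, yet on distinct contexts one such $f$ has zero empirical risk.}

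\subsection{The bound of JSKS}
Let $w$ be a fixed function with $\E_{p_t}[w]=1$, and let $V_f:=\max\big(\hV_f,\E_{p_t}[\tw^2\ell_f^2]^{1/2}\big)$. Theorem~1 of JSKS asserts that, for admissible $f$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:jsks}
R(f)\le \hR(f)+B\pi_{1-t}\ipm_\cL(\hp_t^w,\hp_{1-t})+V_f\frac{\cC}{m^{3/8}}+\cD\Big(\frac1{\sqrt{n_0}}+\frac1{\sqrt{n_1}}\Big)+\sigma^2_{Y(t)}~.
\end{equation}
The theorem gives no formulas for the constants. It describes $\cC$ as a function of the pseudo-dimension and $\cD$ as a function of the kernel, each depending on $\delta$ and at most logarithmically on $n$. In the proof, $\cD$ also carries a factor $B$. The last term is called the expected variance of $Y(t)$, and is defined earlier in their paper as $\E_p[\sigma^2]$.

\section{Related work}

\paragraph{Matching empirical distributions.}
Splitting the error into a covariate part and a conditional outcome part is an established idea. It underlies the analysis of kernel mean matching by \citet{huang} and \citet{gretton}, whose uniform bounds also place the realized loss in a Hilbert space. \citet{yu} use it for a single regression function under a bounded density ratio. Related decompositions appear in discrepancy minimization \citep{mansour} and optimal matching \citep{kallus}. Our Lemma~\ref{lem:context} is the standard kernel mean estimate from this literature, applied to a stratified sample.

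\paragraph{Learning guarantees with weights.}
The closest recent result is due to \citet{guo}. They too condition on the features and allow feature-dependent weights. For losses in $[0,1]$, they bound excess risk using the pseudo-dimension and the Euclidean norm of the weights. \citet{csillag} bound the risk of causal regression through a $\chi^2$ divergence, with bounded weights in their finite-sample results. Neither bound has the loss-dependent factor $V_f$ of \eqref{eq:jsks}. Obtaining that factor is the task of our Lemma~\ref{lem:outcome}. We know of no proof of \eqref{eq:jsks} other than the original argument.

\paragraph{Lower tails and discretization.}
Lemma~\ref{lem:tail} is a small variation on the inequality of \citet{maurer} for non-negative variables. Counting grid cells with Sauer's lemma is the textbook way to cover a class of finite pseudo-dimension \citep[Ch.~12]{anthony}. The scalar estimate in Corollary~\ref{col:jsks}(b) uses a symmetrization familiar from self-normalized sums \citep{delapena}. What we add is the use of Maurer's argument with a tangent line of the squared loss, the resulting proof, and the counterexample.

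\section{Generalization bounds for a potential outcome}
\label{sec:theory}

The argument has three steps.
\begin{enumerate}
\item We replace the population by the unweighted sample of contexts.
\item With contexts fixed, we replace expected losses by observed losses.
\item We join the two by the definition of the empirical IPM.
\end{enumerate}
We use two classical results without proof.

\emph{Bounded differences} \citep{mcdiarmid}. Let $F$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $F\le\E F+(\frac12\sum_ic_i^2\log\frac1\delta)^{1/2}$ with probability at least $1-\delta$.

\emph{Sauer's lemma} \citep{sauer}. For any $K$ pairs $(x_j,r_j)$, the comparisons $f(x_j)>r_j$ have at most $\sum_{j\le d}\binom Kj\le(K+1)^d$ patterns of answers as $f$ ranges over $\cH$.

\subsection{Sampling the contexts}

\begin{lemma}\label{lem:context}
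Let $\bar p:=\pi_0\hp_0+\pi_1\hp_1$. With probability at least $1-\delta$,
\[
\ipm_\cL(p,\bar p)\le\sqrt\kappa\,\epsilon_n~,\quad\text{where}\quad
\epsilon_n:=\Big(1+\sqrt{2\log\tfrac1\delta}\Big)\sqrt{\pi_0^2/n_0+\pi_1^2/n_1}~.
\]
\end{lemma}
\begin{proof}
Put $\alpha_i=\pi_{t_i}/n_{t_i}$ and $\phi_i=k(x_i,\cdot)$. By the reproducing property, the IPM is at most $F=\|\sum_{i\le n}\alpha_i(\phi_i-\E\phi_i)\|$. The summands are independent and centered, so $\E F^2\le\kappa\sum_i\alpha_i^2=\kappa(\pi_0^2/n_0+\pi_1^2/n_1)$. Changing $x_i$ changes $F$ by at most $2\sqrt\kappa\,\alpha_i$. Apply the bounded differences inequality.
\end{proof}

\subsection{Sampling the outcomes}

We need only a lower bound on the observed loss. Because the loss is non-negative, it is enough to know two moments of any variable below it.

\begin{lemma}\label{lem:tail}
Let $(Z_i,M_i)$ be independent pairs with $Z_i\ge\max(M_i,0)$ and $S:=\sum_i\E M_i^2<\infty$. For $A>0$, with probability at least $1-e^{-A}$,
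\[
\textstyle\sum_iZ_i\ge\sum_i\E M_i-\sqrt{2AS}~.
\]
\end{lemma}
\begin{proof}
For $\lambda>0$ we have $e^{-\lambda Z_i}\le1-\lambda M_i+\lambda^2M_i^2/2$. If $M_i\ge0$ this is Taylor's bound on $e^{-\lambda M_i}$, and otherwise the right side exceeds one. Hence $\E\exp(\lambda\sum_i(\E M_i-Z_i))\le e^{\lambda^2S/2}$. Apply Markov's inequality with $\lambda=\sqrt{2A/S}$. The case $S=0$ is trivial.
\end{proof}

From now on, the complexity and noise terms are
\begin{equation}\label{eq:AN}
A:=d\log(2m^2)+\log\frac2\delta>1~,\qquad
N_f:=\min\bigg\{\hE[\tw\sigma^2]\,,\ \omega\sqrt{\frac{8AW\hV_f}{m}}\bigg\}~.
\end{equation}

\begin{lemma}\label{lem:outcome}
Fix $b>0$, all contexts and all weights. With probability at least $1-\delta$ over the outcomes, every $f\in\cH$ with $\hV_f\le b\sqrt m$ satisfies
\[
\hE[\tw\ell_f]\le\hR(f)+3\hV_f\sqrt{A/m}+b/\sqrt m+N_f~.
\]
\end{lemma}
\begin{proof}
For $i\le m$, write $\tw_i=\tw(x_i)$ and set
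\[
g_i=\sqrt{\tw_i}\,(f(x_i)-\mu(x_i))~,\quad e_i=\sqrt{\tw_i}\,(y_i-\mu(x_i))~,\quad \ell_i=\tw_i\ell_f(x_i)~.
\]
The $e_i$ are independent and do not involve $f$. By ignorability, $\E e_i=0$ and $\ell_i=g_i^2+\E e_i^2$. Also $m\hR(f)=\sum_i(g_i-e_i)^2$ and $m\hV_f^2=\sum_i\ell_i^2$.

\emph{Boxes.} Let $\eta=\sqrt{b/m}$. Since $g_i^2\le\ell_i\le\sqrt m\,\hV_f\le bm$, we have $|g_i|\le m\eta$. Cut $[-m\eta,m\eta]$ into $2m$ closed intervals of length $\eta$, and let $I_i$ be the leftmost one containing $g_i$. The box $I_1\times\dots\times I_m$ is determined by the $m(2m-1)$ comparisons $g_i>j\eta$ with $|j|<m$. Each compares $f(x_i)$ with a fixed number, or has the same answer for all $f$ if $\tw_i=0$. By Sauer's lemma, at most $(2m^2)^d$ boxes occur. They do not depend on the outcomes.

\emph{Union bound.} For a given box, let $Z_i=\min_{u\in I_i}(u-e_i)^2$, and let $a_i$ be the point of $I_i$ nearest to zero. Every $u\in I_i$ has $a_iu\ge a_i^2$, so
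\[
(u-e_i)^2\ge2a_i(u-e_i)-a_i^2\ge a_i^2-2a_ie_i~.
\]
Lemma~\ref{lem:tail} therefore applies with $M_i=a_i^2-2a_ie_i$, and also with $M_i=Z_i$. Except with probability $2(2m^2)^de^{-A}=\delta$, its conclusion holds for both choices and every box. Each $f$ then satisfies, for its own box,
\begin{equation}\label{eq:box}
m\hR(f)\ge\sum_iZ_i\ge\sum_i\E M_i-\Big(2A\sum_i\E M_i^2\Big)^{1/2}~.
\end{equation}

\emph{Moments.} For the first choice, $|g_i|-\eta\le|a_i|\le|g_i|$ gives
\[
\E M_i=a_i^2\ge\ell_i-\E e_i^2-2\eta\sqrt{\ell_i}~,\qquad
\sum_i\E M_i^2=\sum_i(a_i^4+4a_i^2\E e_i^2)\le2m\hV_f^2~.
\]
For the second, $|g_i-e_i|-\eta\le\sqrt{Z_i}\le|g_i-e_i|\le2\omega\sqrt{\tw_i}$ and Cauchy--Schwarz give
\[
\E M_i\ge\ell_i-2\eta\sqrt{\ell_i}~,\qquad
\sum_i\E M_i^2\le4\omega^2\sum_i\tw_i\ell_i\le4\omega^2mW\hV_f~.
\]
The rounding error $2\eta\sqrt{\ell_i}\le(b+\ell_i)/\sqrt m$ averages to at most $(b+\hV_f)/\sqrt m$. Substituting in \eqref{eq:box}, dividing by $m$ and using $A>1$, the two choices give the claim with the two entries of $N_f$.
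\end{proof}

\subsection{The finite-sample bound}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asmp:ign} and~\ref{asmp:class} hold. Let the weights $w(x_i)\ge0$ be any measurable function of the observed contexts and treatments, and put $D:=B\sqrt\kappa\,\big(2+\sqrt{2\log(1/\delta)}\big)$. With probability at least $1-2\delta$, all admissible $f$ satisfy
\[
R(f)\le\hR(f)+B\pi_{1-t}\ipm_\cL(\hp_t^w,\hp_{1-t})+3\hV_f\sqrt{\frac Am}+D\Big(\frac1{\sqrt{n_0}}+\frac1{\sqrt{n_1}}\Big)+N_f~.
\]
\end{theorem}
\begin{proof}
Let $b=B\sqrt\kappa$. An admissible $f$ has $\ell_f\le b$ by the reproducing property. If $\hV_f>b\sqrt m$, the third term alone exceeds $b\ge R(f)$. Otherwise, use $\bar p=\hp_t^{\tw}+\pi_{1-t}(\hp_{1-t}-\hp_t^w)$ and $\ell_f/B\in\cL$ to write
\begin{equation}\label{eq:split}
R(f)\le B\,\ipm_\cL(p,\bar p)+\hE[\tw\ell_f]+B\pi_{1-t}\ipm_\cL(\hp_t^w,\hp_{1-t})~.
\end{equation}
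Bound the first term by Lemma~\ref{lem:context} and the second by Lemma~\ref{lem:outcome}. Finally, $b\epsilon_n+b/\sqrt m\le D(n_0^{-1/2}+n_1^{-1/2})$.
\end{proof}

Each entry of $N_f$ yields one form of the original statement.

\begin{corollary}\label{col:jsks}
Let Assumptions~\ref{asmp:ign} and~\ref{asmp:class} hold, and let $w\ge0$ be fixed with $\E_{p_t}[w]=1$. In each of the following cases, with probability at least $1-2\delta$, inequality \eqref{eq:jsks} holds for all admissible $f$ simultaneously.
\begin{itemize}
\item[(a)] $\sigma^2_{Y(t)}=\E_p[\sigma^2]$, $\cC=4A$ and $\cD=D+2\omega^2Wm^{-1/8}$. The term $\sigma^2_{Y(t)}$ may even be deleted.
\item[(b)] $\sigma^2_{Y(t)}=\E_{p_t}[\tw\sigma^2]$, $\cC=9\sqrt A$ and $\cD=D$, with $A$ and $D$ evaluated at $2\delta/3$. The factor $m^{-3/8}$ may be replaced by $m^{-1/2}$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) The inequality of arithmetic and geometric means gives $N_f\le A\hV_fm^{-3/8}+2\omega^2Wm^{-5/8}$. Also $3\sqrt{A/m}\le3Am^{-3/8}$.

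(b) We replace the average of $U_i=\tw(x_i)\sigma^2(x_i)$ by its mean. Let $\rho^2=\E U_1^2$ and $\hat\rho^2=\hE[U^2]$. Both are at most $V_f^2$ for every $f$, so we may assume $\rho<\infty$. Take an independent copy $U_1',\dots,U_m'$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
\[
\textstyle\sum_iU_i'\le m\E U_1+2\rho\sqrt m\quad\text{and}\quad\sum_iU_i'^2\le4m\rho^2~.
\]
Given their absolute values, the differences $U_i-U_i'$ have independent fair signs. So bounded differences gives, except with probability $\delta/2$,
\[
\textstyle\sum_i(U_i-U_i')\le\big(2A\sum_i(U_i-U_i')^2\big)^{1/2}\le\big(2A\sum_i(U_i^2+U_i'^2)\big)^{1/2}~.
\]
The two events together imply
\[
\hE[U]\le\E U_1+\Big(2\rho+\sqrt{2A(\hat\rho^2+4\rho^2)}\Big)\big/\sqrt m~.
\]
This inequality does not involve the copy, so by independence its failure probability $\gamma$ satisfies $\gamma/2\le\delta/2$. When it holds, $N_f\le\E_{p_t}[\tw\sigma^2]+6V_f\sqrt{A/m}$. Insert this in Theorem~\ref{thm:main} and replace $\delta$ by $2\delta/3$.
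\end{proof}

\paragraph{The two forms.}
In (a), the extra summand in $\cD$ is bounded when the weights are bounded, and tends to zero almost surely for any fixed square-integrable $w$. In (b), the constants involve neither $w$ nor $\omega$. The re-weighted variance equals $\E_p[\sigma^2]$ when $\sigma^2$ is constant or $wp_t=p_{1-t}$, so in those cases \eqref{eq:jsks} needs no correction.

\paragraph{Why a correction is needed.}
The theorem of \citet{cmm} involves second moments of the realized loss. Lemma~4 of JSKS replaces these by second moments of $\ell_f$ and adds a variance term, without proof. Their Lemma~5, which concerns unweighted samples, is then applied to a weighted one. The next result, proved in Appendix~\ref{app:counter}, shows that no other argument could keep both the unweighted variance and the original dependence of the constants.

\begin{proposition}\label{prop:counter}
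Take $\sigma^2_{Y(t)}=\E_p[\sigma^2]$. There are a bounded universal kernel, a class with $d=1$, and two sequences of randomized trials with $B\le1$, such that \eqref{eq:jsks} fails with probability tending to one whenever $\cC$ and $\cD$ are at most polylogarithmic in $n$. The first sequence has $\omega=1$ and the second has $w\le4$.
\end{proposition}

Thus the constants in case (a) cannot be freed of either the weights or the outcome range.

\section{Bounds for representations and other distances}

JSKS also state their bound in a representation space (their Theorem~2) and assert, without giving a rate, a version for the Wasserstein distance. The same argument covers both.

\begin{corollary}\label{col:rep}
Fix a measurable $\Phi:\cX\to\mathcal Z$, and let $k$ and $\cL$ be defined on $\mathcal Z$. Call $f\in\cH$ admissible if $\ell_f=B\,(\ell\circ\Phi)$ for some $\ell\in\cL$. Then Theorem~\ref{thm:main} and Corollary~\ref{col:jsks} hold with the IPM taken between the images of $\hp_t^w$ and $\hp_{1-t}$ under $\Phi$. They also hold for the counterfactual risk $\E_{p_{1-t}}[\ell_f]$, with $w$ in place of $\tw$ and $B$ in place of $B\pi_{1-t}$.
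\end{corollary}
\begin{proof}
The functions $\ell\circ\Phi$ lie in the unit ball for the kernel $k(\Phi(x),\Phi(x'))$, which gives the first claim. Our proofs use $\pi_t$ and $\pi_{1-t}$ only as mixture weights defining $p$, $\bar p$ and $\tw$. Setting them to $0$ and $1$ gives the second.
\end{proof}

The second claim, with $B=C_\Phi$ in their notation, is Theorem~2 of JSKS under the same choice of corrections. Smoothness and invertibility of $\Phi$ are not needed beyond admissibility.

\begin{corollary}\label{col:wass}
Let $\cX\subseteq[0,1]^r$, let $\cL$ be the $1$-Lipschitz functions, and put $n_*=\min(n_0,n_1)$. Then Theorem~\ref{thm:main} holds with its fourth term replaced by
\[
B\sqrt r\,\Big(3+\sqrt{\log\tfrac1\delta}\Big)\,n_*^{-1/(r+2)}+4\omega^2/\sqrt m~.
\]
\end{corollary}
\begin{proof}
Use $b=4\omega^2$ in the proof of Theorem~\ref{thm:main}. Only the first term of \eqref{eq:split} needs a new bound. Cut $[0,1]^r$ into $J^r$ equal cubes, with $J=\lfloor n_*^{1/(r+2)}\rfloor$. Let $k(x,x')$ indicate that $x$ and $x'$ share a cube, so that $\kappa=1$. After subtracting a constant, a $1$-Lipschitz function is within $\sqrt r/(2J)$ of a step function bounded by $\sqrt r/2$, whose RKHS norm is at most $J^{r/2}\sqrt r/2$. Lemma~\ref{lem:context} for this kernel gives $\ipm_\cL(p,\bar p)\le\sqrt r/J+J^{r/2}\sqrt r\,\epsilon_n/2$. Now use $J\ge n_*^{1/(r+2)}/2$ and $\epsilon_n\le(1+\sqrt{2\log(1/\delta)})n_*^{-1/2}$.
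\end{proof}

Here the IPM is the Wasserstein distance when the weights average to one over the sample, a normalization that Theorem~\ref{thm:main} permits.

\section{Discussion}

The proof gives each assumption one job. The kernel handles the sampling of contexts, ignorability centers the noise, and the pseudo-dimension counts boxes. The distance between treatment groups enters through a deterministic inequality, which is why overlap is unnecessary and why the weights may be chosen to minimize that distance on the same sample.

Some limitations remain. The weights may not depend on the outcomes, and Corollary~\ref{col:rep} is uniform over hypotheses only for a fixed representation. Learning weights or representations jointly with the predictor calls for sample splitting or a further complexity term. We have also made no attempt to optimize numerical constants or logarithmic factors.

\appendix

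\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

The idea is to put the weight on a region where the loss comes from outcomes too rare to be observed.

Let $\cX=[0,1]$ and $k(x,x')=1+\min(x,x')$. This kernel is bounded, and it is universal because its RKHS is the Sobolev space $H^1[0,1]$. The constant function $1=k(0,\cdot)$ has norm one, and $\|k(x,\cdot)-k(0,\cdot)\|=\sqrt x$. Let $\cL$ be the unit ball, let $\cH$ be the constants in $[-1,1]$, and take $f=0$ and $t=1$. The two sequences use the parameters
\[
(a,q,\omega)=(n^{-2/3},\,n^{-2/5},\,1)\qquad\text{and}\qquad(a,q,\omega)=(1/4,\,1,\,n)~.
\]

Let $X$ be uniform on $[0,1/n]$, let $Y(0)=0$, and assign $T$ by an independent fair coin. Put $G=[0,a/n]$, with $w=1/a$ on $G$ and $w=0$ elsewhere, so that $\E_{p_1}[w]=1$. Outside $G$, let $Y(1)=\sqrt q$. On $G$, let $Y(1)=\omega$ with probability $q/\omega^2$ and $Y(1)=0$ otherwise. Then $\ell_f\equiv q$, so $f$ is admissible with $B=q$, and $R(f)=q$.

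We bound the right side of \eqref{eq:jsks} for $n\ge8$, when $a\le1/4$ in both sequences. Note that $n_0/n$ and $n_1/n$ tend to $1/2$ in probability.
\begin{itemize}
\item With probability at least $1-naq/\omega^2\to1$, all observed outcomes in $G$ are zero. Since $\tw=1/2$ outside $G$, we then have $\hR(f)\le q/2$.
\item The variance $\sigma^2$ is at most $q$ on $G$ and is zero elsewhere, so $\E_p[\sigma^2]\le aq\le q/4$.
\item The average $\bar w=\hE[w]$ has mean one and variance at most $1/(an_1)$, so it tends to one in probability. All contexts lie in $[0,1/n]$, and hence
\[
\ipm_\cL(\hp_1^w,\hp_0)\le|\bar w-1|+(1+\bar w)/\sqrt n=o_p(1)~.
\]
\item From $\tw^2\le(1+w/a)/2$, we get $V_f=O_p(q/\sqrt a)$.
\end{itemize}
Divided by $R(f)=q$, the right side of \eqref{eq:jsks} is therefore at most
\[
\frac34+o_p(1)+O_p\big(\cC\,a^{-1/2}n^{-3/8}+\cD\,q^{-1}n^{-1/2}\big)~.
\]
The coefficients of $\cC$ and $\cD$ are $n^{-1/24}$ and $n^{-1/10}$ in the first sequence, and $2n^{-3/8}$ and $n^{-1/2}$ in the second. For polylogarithmic $\cC$ and $\cD$, the expression is below one with probability tending to one, so \eqref{eq:jsks} fails. \qed

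\end{document}
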